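# How Many Control Loops Does It Take to Avoid Detecting Changes in Active Constraints?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Selectors keep active constraints under control without any logic that detects a change of active set and reconfigures the controller. General designs are known for one input, and when the constraints do not outnumber the inputs. This paper determines the number of loops needed for any number of constraints, when the cost is strongly convex, its linear term varies freely, and the feasible set is a bounded polytope with independent active constraints. The controlled variables may be arbitrary continuous functions, provided that the steady state is isolated with nonzero degree and each strictly active constraint is held by a single loop. With $n$ inputs, $n$ loops suffice if and only if the polytope is a combinatorial box. Otherwise, the minimum is $\max\{n+1,\chi\}$, where $\chi$ is the chromatic number of the facets. The minimum is attained by selectors and a smooth decoupler. On a static convex plant close to the model, with gradient errors of size $\eta$, this scheme drives loss and constraint violation exponentially to $O(\eta^2)$. Curved constraints and nondegenerate linear programs with moving limits are also treated.

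Keywords: Real-time optimization; active constraints; selector control; control structure design; topological degree; optimality loss.

## 1. INTRODUCTION

Much of the benefit of real-time optimization (RTO) comes from holding the right constraints at their limits (Maarleveld and Rijnsdorp [1970], Chachuat et al. [2008]). Deshpande et al. [2011] asked whether changes in the active set must be detected. For a parametric variation of size $\eta$, they found that enforcing the nominal strictly active constraints limits the loss to $O(\eta^2)$. Their analysis is local, leaves the feasibility of the other constraints to a separate mechanism, and relies on the optimum moving by $O(\eta)$.

Over a wide operating range, the strictly active set changes too. The question then becomes whether one continuous control structure can hold the strictly active constraints *everywhere*. If it cannot, some logic must detect the changes and reconfigure the loops, as in Woodward et al. [2010].

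The industrial candidate for such a structure is selector control. Each constraint is paired with a loop, and each loop acts on the largest or smallest of its signals. Krishnamoorthy and Skogestad [2020] give a design for one input. Bernardino and Skogestad [2024] treat $n$ inputs and $m\le n$ constraints. For larger $m$, primal-dual control uses $n+m$ loops (Dirza and Skogestad [2024]), and Karafyllis [2014] constructs continuous optimizing vector fields that are centralized. Skogestad [2026] points out that design rules for selectors with many constraints are still missing, and that their stability theory is incomplete.

This paper settles the existence question for polytopic feasible sets with independent active constraints, strongly convex costs and freely varying prices. Three facts are proved.

- With $n$ loops, detection can be avoided *only if the feasible set is a combinatorial box*. This holds even if the controller knows the plant exactly.
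- Every other polytope needs exactly $\max\{n+1,\chi\}$ loops. Hence one extra loop is always enough for $n\le3$, whereas no bound in terms of $n$ exists for $n\ge4$.
- A structure of minimal size works from every feasible initial point and for all positive gains, on static plants close enough to the model. It uses model gradients and measured constraint values, and it extends the $O(\eta^2)$ estimate across any number of active-set changes.

Several ideas come from elsewhere. The input directions are a global version of the constraint- and sensitivity-seeking directions of François et al. [2005]. Selecting between a constraint and a projected gradient follows Bernardino and Skogestad [2024]. Facet colorings of polytopes are studied by Joswig [2002]. For $n=2$, the degree count below parallels the index formula for direction fields (Ray et al. [2008]). Topological obstructions to continuous feedback on polytopes arise for a different problem in Ornik and Broucke [2015].

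Section 2 defines the structures and states three lemmas. Section 3 proves the obstruction, the construction and the count, and then considers linear programs. Examples are given in Section 4 and conclusions in Section 5.

## 2. CONSTRAINT CONTROL WITHOUT DETECTION

### 2.1 Problem Formulation and Optimality Conditions

Consider the problem

$$\min_{u\in\mathbb R^n}\ J(u,\theta)=J_0(u)-\theta^Tu\qquad\text{s.t.}\quad G_i(u)\le0,\quad i=1,\dots,m,\tag{1}$$

where the prices $\theta$ range over $\mathbb R^n$. Let $P$ be the feasible set and $P_i=\{u\in P:G_i(u)=0\}$ its $i$th *facet*. Gradients are row vectors, $e_j$ is the $j$th unit vector, and $a^+=\max\{a,0\}$. The standing assumptions for (1) are:

- $J_0$ is twice continuously differentiable and strongly convex;
- the $G_i$ are smooth and convex, $P$ is compact, and each $P_i$ is nonempty and connected;
- at every point of $P$, the gradients of the active constraints are linearly independent.

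A strictly feasible point then exists, and we take it as the origin. The optimum $u^*(\theta)$ and the multipliers $\lambda(\theta)$ are unique. They are characterized by feasibility and

$$\theta^T=\nabla J_0(u^*)+\sum_i\lambda_i\nabla G_i(u^*),\qquad\lambda_i\ge0,\qquad\lambda_iG_i(u^*)=0.\tag{2}$$

A *vertex* is a point of $P$ with $n$ active constraints. If all $G_i$ are affine, $P$ is called a *polytope*. A polytope is a *box* if its constraints form $n$ pairs such that the active sets at the vertices are exactly the $2^n$ choices of one constraint from each pair. Opposite facets need not be parallel.

A *coloring* assigns different colors to any two constraints whose facets intersect. The least possible number of colors is denoted by $\chi$.

### 2.2 Control Structures

A controller with $N\ge n$ integrating loops has a state $x=(u,z)\in\mathbb R^N$, where $z$ collects $N-n$ internal variables. Loop $j$ drives a controlled variable $F_j$ to zero. Fix a threshold $\tau\ge0$. Only the constraints with $\lambda_i>\tau$ have to be enforced.

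*Definition 1.* ($N$-loop structure). An $N$-loop structure consists of a continuous map $F(x,\theta)\in\mathbb R^N$ on an open set $\Omega$, and a continuous steady state $\hat x(\theta)=(\hat u(\theta),\hat z(\theta))$, defined and feasible for every $\theta$, such that:

(a) The zeros of $F$ in $\Omega$ are exactly the points $(\hat x(\theta),\theta)$, and the local Brouwer degree $\kappa$ of $F(\cdot,\theta)$ at $\hat x(\theta)$ is nonzero.

(b) Whenever $\lambda_i(\theta)>\tau$, there are a loop $j$ and a sign $\epsilon=\pm1$ such that $\operatorname{sign}F_j=\epsilon\operatorname{sign}G_i$ on a neighborhood of $(\hat x(\theta),\theta)$.

Over any compact set of prices, $\Omega$ contains balls of a fixed radius around $\hat x(\theta)$. Hence $\kappa$ does not depend on $\theta$. The condition $\kappa\ne0$ holds if $F(\cdot,\theta)$ is locally injective. It also holds if integral action with a nonsingular gain makes the steady state asymptotically stable (Krasnosel'skii and Zabreiko [1984]).

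Condition (b) is constraint control: one loop holds the constraint, regardless of small errors in the other loops. Continuity of $F$ expresses the absence of reconfiguration. Min and max selectors are allowed, and so is any other continuous dependence on $x$ and $\theta$. The steady state is not required to be optimal.

Three lemmas are needed. Their proofs are in Appendix A.

*Lemma 2.* (Prices and multipliers). The map $\theta\mapsto(u^*(\theta),\lambda(\theta))$ is a homeomorphism from $\mathbb R^n$ onto

$$\mathcal M=\{(u,\lambda):u\in P,\ \lambda\ge0,\ \lambda_iG_i(u)=0\ \text{for all } i\}.$$

Each set $\{\theta:\lambda_i(\theta)>\tau\}$ is nonempty and connected.

*Lemma 3.* (Invariance of the pairing). In an $N$-loop structure, the loop $j=c(i)$ and the sign $\epsilon=\epsilon_i$ in (b) are unique and independent of $\theta$. The map $c$ is a coloring, so $N\ge\chi$.

Thus a fixed pairing is a consequence of continuity. The next lemma provides input directions such that only loop $c(i)$ affects constraint $i$ near its limit.

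*Lemma 4.* (Global input directions). Let $c$ be a coloring with values in $\{1,\dots,N\}$. Suppose that either

(i) $N\ge n+1$ and all $\epsilon_i=1$, or

(ii) $P$ is a box, $N=n$, and paired constraints have the same color and opposite signs $\epsilon_i$.

Then there are $\Delta>0$ and a smooth nonsingular $N\times N$ matrix $V(u)$ on the compact set $U=\{u:G_i(u)\le\Delta\text{ for all }i\}$ such that

$$[\nabla G_i(u),\,0]\,V(u)=\epsilon_ie_{c(i)}^T\qquad\text{whenever } u\in U,\ G_i(u)\ge-\Delta.\tag{3}$$

Moreover, $G_i(0)\le-\Delta$ for all $i$, and at each point of $U$ at most one constraint of each color satisfies $G_i\ge-\Delta$.

### 2.3 Uncertainty and Optimality Loss

Problem (1) is the model. The plant is static, with a $\mu$-strongly convex cost $J_p$ and convex constraints $G_{p,i}$, all continuously differentiable on $\mathbb R^n$. On $U$ we assume

$$|G_{p,i}-G_i|\le\Delta/4,\qquad|\nabla G_{p,i}-\nabla G_i|\le\eta,\qquad|\nabla J_p-\nabla J(\cdot,\theta)|\le\eta.\tag{4}$$

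Only the values $g_i=G_{p,i}(u)$ are measured. The optimality loss is $\delta J(u)=J_p(u)-J_p^*$, where $J_p^*$ is the optimal plant cost.

## 3. NUMBER OF LOOPS NEEDED TO AVOID DETECTION

### 3.1 Obstruction with as Many Loops as Inputs

*Theorem 5.* Suppose that (1) admits an $n$-loop structure for some $\tau\ge0$.

(i) If $P$ is a polytope, then $P$ is a box.

(ii) For general $P$, if $\hat u=u^*$, then $P$ has exactly $2^n$ vertices.

Proof: Here $x=u$. The set $\mathcal M$ does not depend on $J_0$. By Lemma 2, we may therefore change the parameter by a homeomorphism and assume $J_0(u)=|u|^2/2$. Then $u^*(\theta)$ is the projection of $\theta$ onto $P$. It equals $\theta$ near the origin and vanishes only at $\theta=0$.

Step 1: (Orientation at the vertices)

By Lemma 3, the constraints active at a vertex $w$ occupy all $n$ loops. Define a sign vector $\sigma(w)\in\{\pm1\}^n$ and a matrix $M_w$ as follows: for each active $i$, entry $c(i)$ of $\sigma(w)$ is $\epsilon_i$, and row $c(i)$ of $M_w$ is $\epsilon_i\nabla G_i(w)$.

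Choose $\theta$ such that $u^*(\theta)=w$ and these $n$ multipliers exceed $\tau$. Then $\hat u(\theta)=w$. In case (i), this follows because (b) makes the $n$ affine constraints active at $\hat u(\theta)$.

Near $w$, the components of $F(\cdot,\theta)$ have the same signs as those of $\sum_{i\text{ active}}\epsilon_iG_i\,e_{c(i)}$. The straight-line homotopy between the two maps has no other zero near $w$. Hence

$$\operatorname{sign}\det M_w=\kappa\qquad\text{for every vertex }w.\tag{5}$$

Step 2: (A map that counts vertices)

Fix $\tau'>\tau$ and define

$$H(\theta)=\sum_i(\lambda_i(\theta)-\tau')^+\,\epsilon_i\,e_{c(i)}.$$

The nonzero terms belong to different loops, so they cannot cancel. By (2), $|H(\theta)|\to\infty$ as $|\theta|\to\infty$. Choose an open ball $\mathcal B$ around the origin such that $|H|>\sqrt n$ outside $\mathcal B$.

Let $\sigma\in\{\pm1\}^n$, and let $n_\sigma$ be the number of vertices with $\sigma(w)=\sigma$. The equation $H(\theta)=\sigma$ holds exactly when $u^*(\theta)$ is such a vertex and its $n$ multipliers equal $\tau'+1$. So there are $n_\sigma$ solutions. Near each of them, $u^*$ stays at the vertex $w$, and (2) reads $\theta=M_w^TH(\theta)+\text{const}$. By (5),

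$$\deg(H,\mathcal B,0)=\deg(H,\mathcal B,\sigma)=\kappa\,n_\sigma.\tag{6}$$

Step 3: (The degree of $H$ is $\kappa$)

For small $\rho>0$, the maps

$$T_t(\theta)=F\big(\hat u(t\theta)+\rho\,u^*(\theta),\ t\theta\big),\qquad 0\le t\le1,$$

are defined on $\overline{\mathcal B}$. By (a), they vanish only at $\theta=0$. Near the origin, $T_0(\theta)=F(\hat u(0)+\rho\theta,0)$. Hence $\deg(T_1,\mathcal B,0)=\deg(T_0,\mathcal B,0)=\kappa$.

On the compact set $\{\theta\in\overline{\mathcal B}:\lambda_i(\theta)\ge\tau'\}$ we have $G_i(\hat u)=G_i(u^*)=0$, and

$$G_i(\hat u+\rho u^*)\ge-\rho\,G_i(0)>0.$$

In case (i), the first inequality is an equality because $G_i$ is affine. In case (ii), it follows from convexity. By (b) and compactness, $\rho$ can be chosen so small that component $c(i)$ of $T_1$ has sign $\epsilon_i$ on this set, for every $i$.

It follows that $T_1^TH>0$ on $\partial\mathcal B$, so $T_1$ and $H$ have the same degree. Since $\kappa\ne0$, (6) gives $n_\sigma=1$ for every $\sigma$. This proves (ii).

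Step 4: (Identification of the box)

Let $P$ be a polytope. At a vertex, release the constraint of loop $k$ and follow the resulting edge to the next vertex. The other $n-1$ constraints remain active, so the new constraint belongs to loop $k$. Distinct vertices have distinct sign vectors, so entry $k$ of the sign vector changes.

Thus, reversing entry $k$ never changes the constraint in a loop $j\ne k$. Any two sign vectors with the same $j$th entry are linked by such reversals. Since every facet contains a vertex, each loop has exactly one constraint of each sign. All $2^n$ choices occur at vertices, so $P$ is a box. $\square$

**Remark:** The obstruction is stronger than a conflict of pairings. The sides of an octagon can be assigned alternately to two loops, with signs that give all $\det M_w$ the same sign. Yet no 2-loop structure exists, because each sign vector would occur twice.

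### 3.2 Optimality Loss with a Selector Structure

Take $c$, $\epsilon_i$ and $V$ from Lemma 4. Define the projected model gradient $s$ and the limits $l_j$, $h_j$ by

$$s=[\nabla J(u,\theta),\,z^T]\,V(u),\qquad l_j=\max_{c(i)=j,\ \epsilon_i=1}g_i,\qquad h_j=\min_{c(i)=j,\ \epsilon_i=-1}(-g_i),$$

with $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$. The controller is

$$F_j=\min\{\max\{s_j,l_j\},h_j\},\qquad\dot x=-V(u)KF,\tag{7}$$

where $K=\operatorname{diag}(k_1,\dots,k_N)$ has arbitrary positive entries.

*Theorem 6.* Assume the hypotheses of Lemma 4.

(i) If the plant equals the model, then $F$ is an $N$-loop structure with $\tau=0$ and $\hat x=(u^*,0)$.

(ii) Fix $K$, $\mu$ and a bounded set of prices. There are $C,\gamma,\eta_0>0$ with the following property. For each constant $\theta$ in that set, each plant satisfying (4) with $\eta\le\eta_0$, each plant-feasible $u(0)$, and $z(0)=0$,

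$$\max_ig_i(t)\le C\eta,\qquad|\delta J(u(t))|+\sum_ig_i(t)^+\le C\,(e^{-\gamma t}+\eta^2)\qquad\text{for all }t\ge0.\tag{8}$$

If the constraint gradients of the model are exact, no constraint is ever violated.

Proof: We prove (ii) first, with $\eta\le1$. The constant $C$ may change from line to line.

Step 1: (Preliminary bounds)

The feasible set of the plant is convex, contains the origin, and misses $\partial U$ by (4). So it lies in $U$. By (4), the variation of $J_p$ over $U$ is bounded by a constant $D$ independent of the plant. Since $G_{p,i}(0)\le-3\Delta/4$, the plant multipliers exist and sum to at most $L=4D/(3\Delta)$. Hence

$$\delta J\ge-L\sum_ig_i^+.\tag{9}$$

We work on the compact set

$$X=\{x:\ u\in U,\ \ g_i\le\Delta/2\text{ for all }i,\ \ |z|^2\le2D+2\}.$$

On $X$, $u$ is interior to $U$ and the right-hand side of (7) is Lipschitz.

Call constraint $i$ *near* if $G_i(u)\ge-\Delta$. Each loop has at most one near constraint, and the others satisfy $g_i<-3\Delta/4$. Thus $l_j<h_j$, and $F_j$ is the point of $[l_j,h_j]$ closest to $s_j$. Let $S$ bound all $|s_j|$ and $|F_j|$ on $X$.

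For a near constraint $i$ with $j=c(i)$, (3) and (4) give

$$\dot g_i=-k_j\epsilon_iF_j+O(\eta|F|),\qquad\epsilon_iF_j\ge g_i.\tag{10}$$

Every constraint with $g_i\ge0$ is near. Hence $g_i\le C\eta$ as long as $x\in X$. With exact constraint gradients, the error term is absent and $g_i\le0$.

Step 2: (Dissipation)

Put $\omega=\max\{3S+1,\,2L+1\}$ and define

$$p_j=\sum_{c(i)=j}g_i^+,\qquad E_j=|s_jF_j|+F_j^2+p_j,\qquad E=\sum_jE_j,$$

$$W=\delta J+\tfrac12|z|^2+\omega\sum_jp_j.$$

By (9),

$$W\ge|\delta J|+\tfrac12|z|^2+\sum_ig_i^+.\tag{11}$$

By (4) and (10), for almost every $t$,

$$\dot W=-\sum_jk_j\big(s_jF_j+\omega|F_j|\,\mathbf 1_{p_j>0}\big)+O(\eta|F|).$$

If $p_j=0$, then $0\in[l_j,h_j]$, so $F_j$ lies between $0$ and $s_j$. This gives $s_jF_j\ge E_j/2$. If $p_j>0$, then $p_j\le|F_j|$, so

$$s_jF_j+\omega|F_j|\ge(2S+1)|F_j|\ge E_j.$$

Let $k=\min_jk_j$. Since $|F|^2\le E$, Young's inequality yields

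$$\dot W\le-\tfrac k4E+C\eta^2.\tag{12}$$

Step 3: (Error bound)

Call loop $j$ *constrained* if it has a near constraint $i$ with $F_j=\epsilon_ig_i$ and $\epsilon_is_j<0$. In that case, set $\nu_i=|s_j|$. Set all other $\nu_i$ to zero. Then $\sum_i\nu_i|g_i|\le E$.

Every other loop satisfies $s_j^2\le CF_j^2$. This is clear if $F_j=s_j$. Otherwise, $F_j=\epsilon_ig_i$ and $\epsilon_is_j<g_i$ for some constraint $i$ of the loop. If $i$ is not near, then $|F_j|\ge3\Delta/4$ while $|s_j|\le S$. If $i$ is near, then $0\le\epsilon_is_j<g_i$, so $|s_j|\le|F_j|$.

Consider the residual

$$r=\Big[\nabla J_p(u)+\sum_i\nu_i\nabla G_{p,i}(u),\ z^T\Big].$$

By (3) and (4), entry $j$ of $rV$ is $O(\eta)$ for a constrained loop and $s_j+O(\eta)$ for any other. Since $V^{-1}$ is bounded, $|r|^2\le C(E+\eta^2)$.

The function $J_p+\sum_i\nu_iG_{p,i}$ is $\mu$-strongly convex, so weak duality gives

$$J_p^*\ge J_p(u)+\sum_i\nu_ig_i-\frac{|r|^2}{2\mu}.$$

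Together with $|z|\le|r|$ and $\sum_jp_j\le E$, this shows

$$W\le C(E+\eta^2).\tag{13}$$

Step 4: (Convergence)

By (12) and (13), $\dot W\le-\gamma W+C\eta^2$ for some $\gamma>0$. Since $W(0)\le D$, we obtain $W(t)\le De^{-\gamma t}+C\eta^2$ while $x\in X$. For small $\eta_0$, (11) then keeps $|z|^2<2D+2$, and Step 1 keeps $g_i<\Delta/2$. So the trajectory never leaves $X$, and (8) follows.

Step 5: (Proof of (i))

Let $\Omega=\{(x,\theta):G_i(u)<\Delta/2\text{ for all }i\}$. At a zero of $F$, every $[l_j,h_j]$ contains $0$, so $u$ is feasible and $E=0$. Step 3 is valid on any bounded set of $z$ and $\theta$. With $\eta=0$, it gives $x=(u^*,0)$.

Conversely, at $(u^*,0)$, (2) and (3) give $s=-\sum_i\lambda_i\epsilon_ie_{c(i)}^T$, and hence $F=0$. If $\lambda_i>0$, then $\epsilon_is_{c(i)}<0=G_i$ at this point. Therefore $F_{c(i)}=\epsilon_iG_i$ nearby, which is (b).

Finally, take $\theta^T=\nabla J_0(0)$. Near $x=0$ we have $F=s^T$, whose Jacobian at $0$ is the nonsingular matrix $V(0)^T\operatorname{diag}(\nabla^2J_0(0),I)$. Hence $\kappa=\pm1$. $\square$

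### 3.3 Minimal Number of Loops

*Theorem 7.* Let the feasible set $P$ of (1) be a polytope. For every $\tau\ge0$, the least $N$ for which an $N$-loop structure exists is

$$N_{\min}=\begin{cases}n&\text{if }P\text{ is a box},\\ \max\{n+1,\chi\}&\text{otherwise}.\end{cases}\tag{14}$$

It is attained by the controller (7).

For general $P$, $\max\{n,\chi\}\le N_{\min}\le\max\{n+1,\chi\}$. If the number of vertices differs from $2^n$, the upper bound is the exact minimum among structures with $\hat u=u^*$.

Proof: Lemma 3 gives $N\ge\chi$, and Theorem 5 excludes $N=n$ in the stated cases. Lemma 4 and Theorem 6(i) provide the structures. A structure for $\tau=0$ is also one for every $\tau>0$. $\square$

**Remark:** Formula (14) has the following consequences for polytopes.

- A plant with $m\ne2n$ facets has no $n$-loop structure. In particular, suppose that one output constraint cuts a box of input bounds and all $2n$ bounds remain facets. Then exactly $n+1$ loops are needed.
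- For $n=2$, three loops always suffice. For $n=3$, intersecting facets share an edge, so the four color theorem (Appel and Haken [1977]) gives $\chi\le4$. Four loops therefore suffice, *however many constraints there are*.
- For every $n\ge4$ and $m>n$, the dual of a cyclic polytope has $m$ pairwise intersecting facets (Ziegler [1995]). Each constraint then needs its own loop.

### 3.4 Exchange of Active Constraints

In problem (1), constraints enter or leave the active set. When the limits move, one constraint can also replace another at a vertex, and linear independence fails during the exchange. The basic case is

$$\min_u\ d^Tu\qquad\text{s.t.}\quad G_i=a_i^Tu-\theta_i\le0,\quad i=1,\dots,m,\tag{15}$$

with $\theta$ in an arbitrarily small open ball around $0\in\mathbb R^m$.

Let $A$ have rows $a_i^T$. Assume that $\Lambda=\{\lambda\ge0:d+A^T\lambda=0\}$ is nonempty and bounded, and that each of its vertices has exactly $n$ positive entries. The supports of these vertices are called *bases*. The optimum is then unique and continuous in $\theta$, and the multipliers are the minimizers of $\theta^T\lambda$ over $\Lambda$. In Definition 1, condition (b) is now imposed whenever $\lambda_i>0$ for every multiplier vector.

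*Theorem 8.* Under these assumptions, (15) admits an $n$-loop structure if and only if the constraints can be split into groups $\mathcal C_1,\dots,\mathcal C_n$ such that the bases are exactly the choices of one constraint from each group.

In that case, $F_j=\max_{i\in\mathcal C_j}G_i$ is such a structure. Moreover, there is a constant matrix $V$ such that $\dot u=-VKF$ converges exponentially to the optimum, from every initial point and for every positive diagonal $K$.

Proof:

Step 1: (Necessity)

The parameters for which a basis $B$ is the only optimal one form a nonempty open convex set. As in the proof of Lemma 3, the constraints of $B$ occupy distinct loops, which are constant on this set.

If two bases are adjacent in $\Lambda$, some parameter on the boundary of both sets has the connecting edge as its multiplier set. Condition (b) applies there to the shared constraints, so these keep their loops.

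The bases containing a given constraint $i$ are connected through adjacent bases containing $i$. Indeed, from each of them an edge path along which $\lambda_i$ increases leads to the face where $\lambda_i$ is maximal, and the graph of that face is connected. So the loop of $i$ does not depend on the basis.

Now let $i\notin B$. By boundedness and nondegeneracy, pivoting $i$ into $B$ gives a basis in which $i$ replaces exactly one constraint. Hence every constraint has a loop, and $i$ replaces the constraint of its own loop. Group the constraints by loop. Every basis has one constraint per group, and successive pivots produce every such choice.

Step 2: (Sufficiency)

The equation $F=0$ says that $u$ is feasible and that some basis is active, which is optimality. If $\lambda_i>0$ for every multiplier vector, then $i$ is the only active constraint of its group. This gives (b). When the optimal basis is unique, $F$ is affine and nonsingular near the optimum, so $\kappa=\pm1$.

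Step 3: (Stability)

Let column $v_k$ of $V$ solve (15) with $\theta$ equal to the indicator vector of $\mathcal C_k$. Then $a_i^Tv_k\le0$ for $i\notin\mathcal C_k$, with equality for some constraint in each of the other groups. Completing these $n-1$ constraints to a basis with any $i\in\mathcal C_k$ gives $-d^Tv_k=\lambda_ia_i^Tv_k$ with $\lambda_i>0$. Since $a_i^Tv_k=1$ for some $i\in\mathcal C_k$, we get $-d^Tv_k>0$.

For a basis $B$ ordered by group, $A_BV$ thus has nonpositive off-diagonal entries and satisfies $\lambda_B^TA_BV=-d^TV>0$. Such a matrix is nonsingular with a nonnegative inverse (Berman and Plemmons [1994]).

Since $\Lambda$ is bounded, Gordan's theorem gives $w$ with $\beta=\min_ia_i^Tw>0$. Then $q=V^{-1}w=(A_BV)^{-1}A_Bw$ is positive. Put $y=V^{-1}(u-u^*)$ and $Y=\max_j|y_j|/q_j$, so that $\dot y=-KF$ and

$$F_j=\max_{i\in\mathcal C_j}\big(a_i^TVy+G_i(u^*)\big),\qquad\max_{i\in\mathcal C_j}G_i(u^*)=0.$$

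If $y_j=Yq_j$, the sign pattern gives $a_i^TVy\ge Ya_i^TVq\ge\beta Y$ for all $i\in\mathcal C_j$, so $F_j\ge\beta Y$. Likewise, $y_j=-Yq_j$ gives $F_j\le-\beta Y$. Hence $Y$ decays exponentially. $\square$

**Remark:** The condition makes $\Lambda$ combinatorially a product of simplices. The matrix structure in Step 3 is the Leontief structure known from Cottle and Veinott [1972] and Morris and Lawrence [1989]. Theorem 8 shows that $n$ continuous loops can handle no other problem of this class, even for arbitrarily small variations.

## 4. ILLUSTRATIVE EXAMPLES

### 4.1 Two Inputs and Varying Prices

The first example of Deshpande et al. [2011] has the nominal constraints

$$G_1=u_1+1.4u_2-1.4,\qquad G_2=2u_1+u_2-2,\qquad G_3=-u_1,\qquad G_4=-u_2.$$

The feasible set is a quadrilateral, so two loops suffice for all prices. Loop 1 holds $G_2$ or $G_3$, and loop 2 holds $G_1$ or $G_4$. One can take

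$$V^{-1}=\begin{bmatrix}1+p&p\\q&1+0.4q\end{bmatrix},\qquad\det V^{-1}=1+p+0.4q-0.6pq\ge1.$$

Here $p(u),q(u)\in[0,1]$ are smooth, with $p=1$ near $P_2$, $p=0$ near $P_3$, $q=1$ near $P_1$ and $q=0$ near $P_4$.

Adding the bound $u_1\le0.9$ gives a pentagon, which needs three loops. Adding $u_2\le0.9$ as well gives a hexagon. Now $\chi=2$, but three loops are still needed.

Removing $G_2$ from the original problem also *raises* the count to three, since the feasible set becomes a triangle. In this case, $V^{-1}$ can be given the rows $[\nabla G_i,\ \psi(-G_i)]$ for $i=1,3,4$, where $\psi$ is smooth, zero on $(-\infty,0.1]$ and positive elsewhere. The combination of these rows with weights $1,1,1.4$ is $(0,0,\alpha)$ with $\alpha>0$, so the matrix is nonsingular.

### 4.2 Three Inputs and Moving Limits

Maximize $u_3$ subject to

$$u_1\cos\tfrac{2\pi i}5+u_2\sin\tfrac{2\pi i}5+u_3\le\theta_i,\qquad i=1,\dots,5.$$

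The bases are the five sets $\{i,i+2,i+3\}$, with indices modulo 5. Splitting five constraints into three groups gives three or four choices, never five. By Theorem 8, no 3-loop structure exists on any neighborhood of $\theta=0$, although the optimum is unique and Lipschitz in $\theta$.

## 5. CONCLUSIONS

Whether changes in active constraints must be detected depends on the shape of the feasible set and on the number of loops. For strongly convex costs with free prices, on polytopes with independent active constraints, $n$ loops avoid detection exactly when the polytope is a box. In every other case, the minimum is $\max\{n+1,\chi\}$. Selectors attain this minimum and limit the asymptotic loss to $O(\eta^2)$ under small plant-model mismatch.

The results have several limitations. The lower bounds require the prices to move the optimum over the whole boundary, and fewer loops may suffice on a narrower range. They do not cover schemes that control only combinations of active constraints, or that release a constraint while passing it between loops, as split-parallel control with separated setpoints does. The construction uses a decoupler that depends on the inputs, and its analysis neglects plant dynamics. For curved feasible sets with exactly $2^n$ vertices and $\chi=n$, the choice between $n$ and $n+1$ loops remains open.

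## Appendix A. PROOF OF LEMMAS

Proof of Lemma 2: Equation (2) defines a continuous map $\mathcal M\to\mathbb R^n$. It is bijective, because each problem (1) has exactly one optimum and one multiplier vector, and (2) is sufficient for optimality. Linear independence and compactness of $P$ give $|\sum_i\lambda_i\nabla G_i(u)|\ge\alpha|\lambda|$ on $\mathcal M$ for some $\alpha>0$. The map is therefore proper, and hence a homeomorphism.

Every point of $\mathcal M$ with $\lambda_i>\tau$ is joined to the nonempty connected set $P_i\times\{te_i:t>\tau\}$ by decreasing the other multipliers to zero. This proves the second claim. $\square$

Proof of Lemma 3: Let $\lambda_i(\theta)>\tau$. By (b), $G_i(\hat u)=0$, and $\nabla G_i(\hat u)\ne0$ because $\hat u$ is feasible. So one loop cannot satisfy (b) with both signs.

Suppose that two loops $j\ne j'$ satisfy (b), with signs $\epsilon$ and $\epsilon'$. Near $\hat x$, the map $F(\cdot,\theta)$ then omits all values $t(\epsilon e_j-\epsilon'e_{j'})$ with $t>0$. This forces $\kappa=0$, contrary to (a).

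The pair $(j,\epsilon)$ is thus unique. It is locally constant in $\theta$, since (b) holds on a neighborhood. By Lemma 2, it is constant.

If $P_i$ and $P_{i'}$ intersect, Lemma 2 gives a price with $\lambda_i,\lambda_{i'}>\tau$. Both constraints are then active at $\hat u$. If $c(i)=c(i')$, the functions $G_i$ and $G_{i'}$ would have the same zeros near $\hat u$. This contradicts the independence of their gradients. $\square$

Proof of Lemma 4: We first construct a continuous nonsingular $N\times N$ matrix $\Phi$ on $P$ such that

$$\text{row }c(i)\text{ of }\Phi(u)\text{ equals }\epsilon_i[\nabla G_i(u),\,0]\qquad\text{for all }u\in P_i.\tag{A.1}$$

Step 1: (Case $N\ge n+1$)

Two standard facts are used.

- By linear independence, the active sets define a Whitney stratification of $P$. Hence $P$ has a finite triangulation in which each $P_i$ is a subcomplex (Goresky [1978]). For a polytope, the barycentric subdivision will do.
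- Let $\mathcal S_q$ be the space of $q$ independent rows in $\mathbb R^N$. Its homotopy groups vanish in dimensions up to $N-q-1$, and selecting $q$ rows of a nonsingular matrix defines a fiber bundle over $\mathcal S_q$ (Steenrod [1951]).

Start with $\Phi$ equal to the identity, and proceed by induction on $k=0,\dots,n$. Suppose that (A.1) holds on all simplices of dimension less than $k$. Let $Q$ be a $k$-simplex, and put $\mathcal I=\{i:Q\subset P_i\}$ and $q=|\mathcal I|$. Linear independence gives

$$k\le n-q\le N-q-1.\tag{A.2}$$

The colors $c(i)$, $i\in\mathcal I$, are distinct. The corresponding rows of $\Phi$ define a map $Q\to\mathcal S_q$, and so do the rows prescribed by (A.1). These two maps agree on $\partial Q$. By (A.2), they are homotopic relative to $\partial Q$. Lift this homotopy to a deformation of $\Phi$ on $Q$, through nonsingular matrices, that is stationary on $\partial Q$.

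Do this on every $k$-simplex. Then extend the deformation to $P$ by the homotopy extension property of subcomplexes. Condition (A.1) now holds on all simplices of dimension at most $k$, which completes the induction. The extra loop is used only in (A.2).

Step 2: (Case of a box)

Let $G_{j+}$ and $G_{j-}$ be the constraints of loop $j$, with signs $+1$ and $-1$. They never vanish together on $P$. Give $\Phi$ the rows

$$p_j\nabla G_{j+}-(1-p_j)\nabla G_{j-},\qquad p_j=\frac{G_{j-}}{G_{j+}+G_{j-}}\in[0,1].$$

Then (A.1) holds. By multilinearity, $\det\Phi(u)$ is a convex combination of the $2^n$ nonzero values of $\det\Phi$ at the vertices. It remains to show that these have the same sign.

Let $w\in P_{j+}$ and $w'\in P_{j-}$ be adjacent vertices. The matrices $\Phi(w)$ and $\Phi(w')$ differ only in row $j$, and their common rows annihilate $w-w'$. As a function of row $j$, the determinant is therefore a fixed multiple of the product of that row with $w-w'$. The two products are $-G_{j+}(w')$ and $-G_{j-}(w)$, and both are positive. So adjacent vertices, and hence all vertices, give the same sign.

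Step 3: (Smoothing)

Let $V_0=\Phi^{-1}$. For $w\in P$, let $R_w(u)$ and $Z_w$ have the rows $[\nabla G_i(u),0]$ and $\epsilon_ie_{c(i)}^T$, respectively, for the constraints $i$ active at $w$. On a small ball $O_w$ around $w$, $R_w$ has full row rank. There, using the pseudoinverse, define

$$V_w(u)=V_0(w)+R_w(u)^\dagger\big(Z_w-R_w(u)V_0(w)\big).$$

If no constraint is active at $w$, take $V_w=V_0(w)$. The matrix $V_w$ is smooth, $R_wV_w=Z_w$, and $V_w(w)=V_0(w)$ by (A.1).

Shrink $O_w$ so that two further conditions hold. First, the constraints inactive at $w$ are negative on its closure. Second, on $O_w\cap P$, the norm $\|V_w-V_0\|$ is less than the minimum over $P$ of the smallest singular value of $V_0$.

Cover $P$ by finitely many such balls, and combine the $V_w$ by a smooth partition of unity. The result $V$ is nonsingular on $P$, and hence on a neighborhood of $P$. Choose $\Delta$ so small that $U$ lies in this neighborhood, that $G_i(0)\le-\Delta$, and that $G_i<-\Delta$ on each chosen $O_w$ for every $i$ inactive at $w$.

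If $u\in U$ and $G_i(u)\ge-\Delta$, then $i$ is active at the center of every chosen ball containing $u$. This gives (3). It also shows that two such constraints have intersecting facets, and therefore different colors. $\square$
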